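# Twice the Budget Suffices for an Announced Multiphase Campaign: Bounded Investments on an Initially Neutral Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two camps campaign over several phases on a social network with Friedkin–Johnsen dynamics, and a camp's effect on a node grows with the node's bias towards it. Dhamal, Ben-Ameur, Chahed and Altman studied mixed equilibria of this game for two phases. We ask what a camp can secure with neither randomization nor secrecy. We assume their linear rule for the bias, neutral initial opinions, and investments of at most one unit per node and phase. For any number of phases and weights of any sign, a camp with twice its opponent's budget has a plan that does not lose even if it is announced in advance. The plan can be computed in polynomial time, and the factor 2 is optimal. For nonnegative weights, we also prove an approximate minimax theorem in pure strategies. It loses a factor 2 in value and a factor 4 in the weaker camp's budget. Under the Small-Set Expansion Hypothesis, improving the factor in value is NP-hard. Finally, we show that the linear rule is critical: under any steeper clipped linear rule, no finite budget ratio suffices on all networks.

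## 1 Introduction

A campaign that runs in phases changes the effectiveness of its own later spending. A node that has been won over listens more to the camp that won it, and it passes its opinion on to its neighbors. An opponent can exploit the same effect. It can match a camp's spending in the late phases, which preserves the biases formed earlier, and then decide the outcome with a small early investment.

For this reason, a camp generally has to randomize in equilibrium and keep the outcome secret. Real campaigns, however, often book advertising in advance and file their spending publicly. This leads to a basic question about multiphase investment. *How much additional budget does a camp need in order to fix its whole plan, reveal it, and still not lose?*

If the nodes were independent battlefields, each won by the higher spender, twice the opponent's budget would suffice. The camp would spread its money evenly, and the opponent could outspend it on at most half of them. In a network, investments reinforce each other across nodes and phases, so one would expect the required ratio to grow with the size of the network or the number of phases.

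We show that it does not grow in the model of [1], when investments are bounded and initial opinions are neutral. The worst-case ratio is exactly 2, and the plan comes from a correction to multiphase Katz centrality. We also show that the expected growth does appear as soon as the dependence on bias is steeper than in [1].

## 2 Related Work

Dhamal et al. [1] introduced the multiphase extension of the Friedkin–Johnsen model [3], multiphase Katz centrality, and bias-dependent camp weights. With bias-independent weights, they showed that ranking by centrality is optimal, also when investments are bounded. With bias-dependent weights, [1] and its sequel [2] treat two phases and unbounded investments, using a linear program with n²+1 strategies per camp. They do not guarantee a pure equilibrium, and [1] asks for more phases and faster algorithms.

Competitive targeting in a single campaign is studied in [4], [5]. Morărescu et al. [6] allocate one marketer's budget over nodes and campaigns. Gentil and Bhaya [7] study competing players who look one step ahead. Kostka et al. [8] show that moving first can be a disadvantage in rumor spreading. The budget multiplier of Goyal et al. [9] compares shares with budgets at equilibrium, which is a different quantity from ours.

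The battlefield argument above is folklore for Colonel Blotto games, whose pure guarantees are studied in [10]. Replacing a lottery by a deterministic choice at a constant loss in budget is a theme of committee selection [11]. Our use of a common price for all purchases is inspired by priceability [12]. Linear value functions for positive systems, as in [13], are related to our backward recursion. We know of no earlier budget guarantee for pure plans in the multiphase game.

Our contributions are listed below. They assume bounded investments and neutral initial opinions, and the first three use the bias rule of [1].

- For weights of any sign and any number of phases, we compute a plan that does not lose to any opponent with at most half the budget (Theorem 1). The factor 2 is optimal (Theorem 3).
- For nonnegative weights, we compute pure plans for both camps that satisfy an approximate minimax inequality (Theorem 2).
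- For one camp and nonnegative weights with bias weights at most b, this gives the approximation ratio 1−b/2. Under the Small-Set Expansion Hypothesis, beating this ratio is NP-hard for every b∈(0,1) (Theorem 4).
- For every steeper clipped linear rule, the required budget ratio is unbounded over networks (Theorem 5).

## 3 Model

### 3.1 Parameters

There are n nodes and p phases. Node i gives weight $w_{ij}$ to the opinion of node j (possibly j=i), weight $w^0_{ii}$ to its bias, and total weight $\theta_i\ge0$ to the camps. As in [1],

$$|w^0_{ii}|+\sum_j|w_{ij}|+\theta_i\le1,\qquad \sum_j|w_{ij}|<1 .$$

Let $\Delta=(\mathbf I-\mathbf w)^{-1}$. We speak of a *trust network* if all $w_{ij}$ and $w^0_{ii}$ are nonnegative. In that case $\Delta\ge0$.

A *slot* is a pair $e=(i,q)$ of a node and a phase. A *plan* $\mathbf x$ assigns an investment $x_e\in[0,1]$ to every slot, and its *spending* is $|\mathbf x|=\sum_e x_e$. The good camp plays $\mathbf x$ and the bad camp plays $\mathbf y$.

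Let $\mathbf v^{(q)}$ be the opinions after phase q. Unless stated otherwise, $\mathbf v^{(0)}=\mathbf 0$. At slot $e=(i,q)$, the good and bad camps have weights $\theta_i(1+c_e)/2$ and $\theta_i(1-c_e)/2$, where

$$c_e=\operatorname{clip}\big(\kappa\, w^0_{ii}\,v_i^{(q-1)}\big).$$

Here $\kappa\ge0$, and clip is the projection onto $[-1,1]$. The *bias strength* is

$$b=\kappa\max_i|w^0_{ii}| .$$

The rule of [1] is the case $\kappa=1$, where $b\le1$ automatically and clipping never occurs. For $b\le1$ we put

$$C=\frac{2}{2-b}\in[1,2].$$

### 3.2 Opinion Update Rule

Each phase runs to its steady state. Writing

$$\phi_e=\tfrac12\big(x_e(1+c_e)-y_e(1-c_e)\big),$$

we have, for $e=(i,q)$,

$$v_i^{(q)}=w^0_{ii}v_i^{(q-1)}+\sum_jw_{ij}v_j^{(q)}+\theta_i\phi_e. \tag{1}$$

**Lemma 1.** *If $\mathbf v^{(0)}\in[-1,1]^n$, all opinions stay in $[-1,1]$. If $b\le1$ and $\mathbf v^{(0)}=\mathbf 0$, then $|c_e|\le C-1$ for every slot.*

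*Proof.* We have $|\phi_e|\le(1+|c_e|)/2\le1$. Applying (1) at a node that maximizes $|v_i^{(q)}|$ gives

$$\|\mathbf v^{(q)}\|_\infty\le\max\Big\{\|\mathbf v^{(q-1)}\|_\infty,\ \max_i|\phi_{(i,q)}|\Big\}.$$

This proves the first claim. For the second, suppose that $\|\mathbf v^{(q-1)}\|_\infty\le C/2$. In phase q we then have $|c_e|\le bC/2=C-1$, so $|\phi_e|\le C/2$. Hence $\|\mathbf v^{(q)}\|_\infty\le C/2$, and induction applies. ∎

## 4 Problem Formulation

The good camp maximizes $U(\mathbf x,\mathbf y)=\sum_iv_i^{(p)}$, and the bad camp minimizes it. Exchanging the plans negates all opinions, so

$$U(\mathbf x,\mathbf y)=-U(\mathbf y,\mathbf x). \tag{2}$$

The good camp *does not lose* if $U\ge0$. For budgets $k_g$ and $k_b$, define

$$\underline V(k_g,k_b)=\max_{|\mathbf x|\le k_g}\ \min_{|\mathbf y|\le k_b}U,\qquad \overline V(k_g,k_b)=\min_{|\mathbf y|\le k_b}\ \max_{|\mathbf x|\le k_g}U .$$

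The first is what the good camp secures by announcing its plan. The second is what it secures if it sees the opponent's plan beforehand. A guarantee against every $\mathbf y$ also holds against randomized and adaptive opponents. So the value of the game with mixed strategies, or with observations between phases, lies between these two numbers.

**Priced multiphase Katz centrality.** Fix thresholds $0\le\lambda\le\tau$. A *backward pass* starts from $\boldsymbol\ell^{(p)}=\mathbf 1$. For $q=p,\dots,1$, it computes $\mathbf z^{(q)}=\Delta^T\boldsymbol\ell^{(q)}$ and treats each slot $e=(i,q)$ as follows.

1. Its *score* is $f_e=\theta_iz_i^{(q)}/2$.
2. Its *price* is $\mu_e=\min\{\max\{f_e,0\},\tau\}$.
3. Set $x_e=1$ if $f_e>\lambda$, and $x_e=0$ if $f_e<\lambda$. If $f_e=\lambda$, any $x_e\in[0,1]$ is allowed.
4. Set $g_e=x_e(2f_e-\mu_e)$ and $\ell_i^{(q-1)}=w^0_{ii}\big(z_i^{(q)}+\kappa g_e\big)$.

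A plan produced in this way is *$(\lambda,\tau)$-consistent*. The *default* plan resolves every tie by $x_e=0$.

If all $g_e$ vanish, $\mathbf z^{(q)}$ is the $(p-q+1)$-phase Katz centrality of [1]. The correction $g_e$ accounts for an opponent who matches the investment at e, and so moves the contest to earlier phases. A slot is charged at most τ, and the rest of its influence is passed backwards.

The utility is a polynomial of high degree in the plans. The next lemma bounds it from below by a function that is affine in $\mathbf y$.

**Lemma 2.** *Let $b\le1$, and let $\mathbf x$ be $(\lambda,\tau)$-consistent with prices $\boldsymbol\mu$. Then every plan $\mathbf y$ satisfies*

$$U(\mathbf x,\mathbf y)\ \ge\ \boldsymbol\mu\cdot(\mathbf x-C\mathbf y).$$

*Proof.* Fix a slot and drop its subscript. Comparing the coefficients of x and y verifies the identity

$$2f\phi=\mu(x-Cy)+gc+(f-\mu)(1-c)(x-y)+\mu y\,(C-1+c). \tag{3}$$

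The last term is nonnegative by Lemma 1. The term before it is also nonnegative:

- If $f>\mu$, then $f>\tau\ge\lambda$, so $x=1\ge y$.
- If $f<\mu$, then $f<0\le\lambda$, so $x=0\le y$.

Hence $2f\phi\ge\mu(x-Cy)+gc$.

Since $b\le1$, there is no clipping, and $c_e=\kappa w^0_{ii}v_i^{(q-1)}$. With $e=(i,q)$, Equation (1) now gives

$$\boldsymbol\ell^{(q)}\cdot\mathbf v^{(q)}=\sum_i\big(z_i^{(q)}w^0_{ii}v_i^{(q-1)}+2f_e\phi_e\big)\ \ge\ \boldsymbol\ell^{(q-1)}\cdot\mathbf v^{(q-1)}+\sum_i\mu_e(x_e-Cy_e).$$

Sum over q, and use $\boldsymbol\ell^{(p)}=\mathbf 1$ and $\mathbf v^{(0)}=\mathbf 0$. ∎

## 5 Multiphase Strategies

### 5.1 The Case of Weights of Any Sign

We need thresholds at which the budget is spent exactly. Spending can jump as the thresholds move, and with negative weights it need not be monotone. We therefore search one slot at a time.

**Lemma 3.** *Take a line segment in $\{(\lambda,\tau):0\le\lambda\le\tau\}$. Suppose that K lies between the spendings of the default plans at its two ends. Then $O(np)$ backward passes suffice to find a point of the segment and a consistent plan for it with spending exactly K.*

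*Proof.* Order the slots from the last phase to the first. The score of a slot is a fixed affine function of the numbers $g_e$ of the preceding slots.

A *j-state* consists of the thresholds and of values $(x_e,g_e)$ for the first j slots that obey the rules of the pass. Its *total* is the spending obtained by completing the pass with default choices. A *j-segment* is a family of j-states that is affine in one parameter. We maintain a j-segment such that K lies between the totals of its ends. The given segment serves for $j=0$.

Let e be slot $j+1$. Along the j-segment, $f_e$, λ and τ are affine. We extend the states to e as follows.

- If $f_e-\lambda$ is identically zero or has no zero, use the default value of $x_e$, which is constant.
- Otherwise $f_e-\lambda$ has exactly one zero. Use $x_e=0$ on its negative side and $x_e=1$ on its positive side. At the zero, insert a piece on which $x_e$ runs through $[0,1]$ while the j-state stays fixed.

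Also split the part with $x_e=1$ where $f_e-\tau$ changes sign. Then $g_e$ is affine on every piece.

This gives a path of at most four $(j+1)$-segments. Its ends are the default extensions of the old ends, so they have the same totals. Evaluate the totals at the vertices of the path, and keep a piece whose ends bracket K.

When $j=np$, the total is affine along the segment, and one linear equation gives spending K. ∎

**Theorem 1.** *Let $b\le1$ and $\mathbf v^{(0)}=\mathbf 0$. For any network, number of phases and budget $k_g$, we can compute in $O(n^3p^2)$ arithmetic operations a plan $\mathbf x$ with $|\mathbf x|\le k_g$ and a number $\tau\ge0$ such that*

$$U(\mathbf x,\mathbf y)\ \ge\ \tau\,(k_g-C|\mathbf y|)\qquad\text{for every plan }\mathbf y .$$

*In particular, $\mathbf x$ does not lose to any plan with spending at most $k_g/2$.*

*Proof.* We take $\lambda=\tau$. If the default plan for $\tau=0$ spends at most $k_g$, use it.

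Otherwise, let $\tau_0\ge0$ be an upper bound on the scores computed with all $g_e=0$. The default plan for $\tau_0$ is $\mathbf 0$. Lemma 3, applied between $(\tau_0,\tau_0)$ and $(0,0)$, gives a $(\tau,\tau)$-consistent plan with spending $k_g$.

In both cases $\tau|\mathbf x|=\tau k_g$. Every price is at most τ, and it equals τ wherever $x_e>0$. Hence $\boldsymbol\mu\cdot\mathbf x=\tau k_g$ and $\boldsymbol\mu\cdot\mathbf y\le\tau|\mathbf y|$, and Lemma 2 gives the inequality.

Computing Δ takes $O(n^3)$ operations, and each pass takes $O(n^2p)$. ∎

**Remark 1.** The same plan has a guarantee for arbitrary $\mathbf v^{(0)}\in[-1,1]^n$. For $b\le1$, the update (1) is affine in $\mathbf v^{(q-1)}$, and its linear part depends on the plans only through $\mathbf x+\mathbf y$. So the utility $U'$ for these initial opinions equals U plus a term that is symmetric in the plans. By (2),

$$U'(\mathbf x,\mathbf y)-U'(\mathbf y,\mathbf x)=2U(\mathbf x,\mathbf y)\ge0\qquad\text{whenever }|\mathbf y|\le k_g/2 .$$

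Thus the good camp would never gain by exchanging plans with such an opponent.

### 5.2 The Case of Trust Networks

We now compare the size of the guaranteed win with $\overline V$. This uses both thresholds.

**Lemma 4.** *On a trust network, let $\mathbf x$ be $(\lambda,\tau)$-consistent and let $\mathbf x'$ be $(\lambda',\tau)$-consistent. Suppose that $\lambda'<\lambda$, or that $\lambda'=\lambda$ and $\mathbf x$ is the default plan. Then $\mathbf x\le\mathbf x'$ and $\boldsymbol\mu\le\boldsymbol\mu'$.*

*Proof.* We show by backward induction that $\mathbf 0\le\mathbf z^{(q)}\le\mathbf z'^{(q)}$. This holds for $q=p$.

If it holds for q, then $0\le f_e\le f'_e$ in phase q, so $\mu_e\le\mu'_e$. If $x_e>0$, the hypothesis gives $f'_e>\lambda'$, so $x'_e=1$. The quantity $2f-\mu=\max\{f,2f-\tau\}$ is nonnegative and nondecreasing for $f\ge0$. Hence $0\le g_e\le g'_e$. Since Δ and all $w^0_{ii}$ are nonnegative, the claim follows for $q-1$. ∎

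**Theorem 2.** *Consider a trust network with $b\le1$ and $\mathbf v^{(0)}=\mathbf 0$, and budgets $k_g\ge k\ge0$. In $O(n^3p^2)$ arithmetic operations we can compute plans $\mathbf x^*$ and $\mathbf y^*$ with $|\mathbf x^*|\le k_g$ and $|\mathbf y^*|\le k$ that have the following properties. Let*

$$A=\max_{|\mathbf x|\le k_g}U(\mathbf x,\mathbf y^*)\ \ge\ \overline V(k_g,k).$$

*(a) If $|\mathbf y|\le k/C^2$, then $U(\mathbf x^*,\mathbf y)\ge A/C$.*

*(b) If $|\mathbf y|\le\beta k$ with $0\le\beta\le1/2$, then $U(\mathbf x^*,\mathbf y)\ge\min\{1/2,\,1-2\beta\}\,A$.*

*In particular,*

$$\underline V(k_g,k)\ \le\ \overline V(k_g,k)\ \le\ 2\,\underline V(k_g,k/4).$$

*Proof.* Let $\mathbf y^*$ be the plan of Theorem 1 for budget k, with threshold τ and prices $\bar{\boldsymbol\mu}$. Put

$$G=\max_{|\mathbf x|\le k_g}\bar{\boldsymbol\mu}\cdot\mathbf x .$$

Since $\bar{\boldsymbol\mu}\cdot\mathbf y^*=\tau k$, we have $G\ge\tau k$. By (2) and Lemma 2,

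$$A\le CG-\tau k. \tag{4}$$

Keep τ fixed. By Lemma 4, the default $(\tau,\tau)$-plan spends at most $|\mathbf y^*|\le k_g$. If the default $(0,\tau)$-plan spends at most $k_g$, let it be $\mathbf x^*$. Otherwise apply Lemma 3 between these two points, with $K=k_g$. In both cases, $\mathbf x^*$ is $(\lambda,\tau)$-consistent for some $\lambda\in[0,\tau]$, and $\lambda|\mathbf x^*|=\lambda k_g$. Let $\boldsymbol\mu$ be its prices.

We claim that $\boldsymbol\mu\cdot\mathbf x^*\ge G$. If $\lambda=\tau$, then $\boldsymbol\mu\cdot\mathbf x^*=\tau k_g\ge G$. If $\lambda<\tau$, then $\boldsymbol\mu\ge\bar{\boldsymbol\mu}$ by Lemma 4. Moreover, $\mu_e\ge\lambda$ where $x^*_e>0$, and $\mu_e\le\lambda$ where $x^*_e<1$. So every plan with $|\mathbf x|\le k_g$ satisfies

$$\boldsymbol\mu\cdot(\mathbf x^*-\mathbf x)\ge\lambda(|\mathbf x^*|-|\mathbf x|)\ge0,$$

which proves the claim. Lemma 2 now gives

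$$U(\mathbf x^*,\mathbf y)\ge G-C\tau|\mathbf y|. \tag{5}$$

Part (a) follows from (4) and (5). Both inequalities remain true with 2 in place of C, which gives (b) for $\beta\le1/4$. For $1/4\le\beta\le1/2$, use

$$(G-2\beta\tau k)-(1-2\beta)(2G-\tau k)=(4\beta-1)(G-\tau k)\ge0 .\qquad ∎$$

## 6 Tightness of the Guarantees

In this section $\kappa=1$, as in [1].

### 6.1 The Case of Competing Camps

Call a node *isolated with parameter θ* if it has no network weights, $\theta_i=\theta$, and $w^0_{ii}=1-\theta$.

**Lemma 5.** *Suppose that the good camp spends X in total on such a node. Let H be a positive integer with $D=\lceil X\rceil+H\le p$. If the bad camp invests 1 on the node in each of the last D phases, its final opinion is at most*

$$-1+2e^{-\theta(1-\theta)H/2}+D\theta^2 .$$

*Proof.* Put $\zeta=1+v\in[0,2]$. In a phase with $y=1$, Equation (1) gives the new value

$$\zeta'=(1-\theta^2)\zeta+\theta^2-\tfrac\theta2(1-x)\big(\theta+(1-\theta)\zeta\big)\le\Big(1-\tfrac{\theta(1-\theta)}2(1-x)\Big)\zeta+\theta^2 .$$

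Over the last D phases, the numbers $1-x$ sum to at least H. Iterating the inequality proves the lemma. ∎

**Theorem 3.** *For every $\beta\in(0,1]$ and $\varepsilon>0$, there are a trust network with neutral initial opinions, a number of phases, and a budget k such that*

$$\underline V(k,\beta k)\le(1-2\beta+\varepsilon)n,\qquad \overline V(k,k)\ge(1-\varepsilon)n .$$

*Proof.* Fix $n>2/\varepsilon$, take n isolated nodes with parameter θ, and let $\theta\to0$. Put

$$L=\lceil\theta^{-3/2}\rceil,\qquad H=\lceil\theta^{-5/4}\rceil,\qquad k=nL,\qquad p=k+H .$$

Let $j=\lceil\beta n\rceil-1$. Given $\mathbf x$ with $|\mathbf x|\le k$, the j nodes with the least investment receive at most $jL$ in total. The bad camp applies Lemma 5 to each of them. This costs at most $j(L+H+1)$, which is below $\beta k$ for small θ. These nodes end with opinion $-1+o(1)$, so

$$U\le n-2j+o(1)\le(1-2\beta)n+2+o(1).$$

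This proves the first bound. The same argument with $\beta=1$ proves the second, since $\overline V(k,k)=-\underline V(k,k)$ by (2). ∎

Taking β just above 1/2 shows that no constant below 2 works in Theorem 1 for all networks. The factor $1-2\beta$ in Theorem 2(b) is likewise optimal for $1/4\le\beta\le1/2$. Taking $\beta=1$ shows that pure equilibria need not exist.

**Remark 2.** The correction to the centrality is necessary. Take three isolated nodes with parameters $\theta,\theta,\theta^2$, and let $p=k_g=\lfloor\theta^{-2}\rfloor$. The uncorrected score of node i, j phases before the end, is $\theta_i(1-\theta_i)^j/2$. All slots of the third node score at least $\theta^2/8$. So ranking by these scores spends only $O(\theta^{-1}\log(1/\theta))$ on the first two nodes. By Lemma 5 with $H=\lceil\theta^{-5/4}\rceil$, an opponent with budget $o(k_g)$ takes both of them and wins.

### 6.2 The Case of a Single Camp

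With $k=0$, Theorem 2(a) approximates the optimum of a single camp within $1/C=1-b/2$. We show that this is the limit for efficient algorithms, assuming the following hypothesis.

**Small-Set Expansion Hypothesis [14].** For every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. We are given the normalized adjacency matrix Q of a regular graph on $n_0$ vertices, with $s=\delta n_0\ge2$, and must distinguish two cases.

- *Yes:* some set S of size s has $\mathbf 1_S^TQ\mathbf 1_S\ge(1-\eta)s$.
- *No:* every set S of size s has $\mathbf 1_S^TQ\mathbf 1_S\le\eta s$.

**Theorem 4.** *Assume this hypothesis, and fix $b\in(0,1)$ and $\varepsilon>0$. On trust networks with bias strength b and neutral initial opinions, it is NP-hard to approximate $\max_{|\mathbf x|\le k_g}U(\mathbf x,\mathbf 0)$ within a factor $1-b/2+\varepsilon$.*

*Proof.* Let θ be a small constant, and put

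$$p=\lceil\theta^{-2}\rceil,\qquad \eta=\theta/p^2,\qquad k_g=ps,\qquad \omega=1-b-\theta .$$

Constants in $O(\cdot)$ depend only on b.

*Construction.* The vertices of the graph are *core* nodes, with $w^0_{ii}=b$, $\theta_i=\theta$, and network weights $\omega Q$. Behind each core node we attach a directed path of P *listeners*. A listener has $w^0_{ii}=b$, $\theta_i=0$, and weight $1-b$ on its predecessor.

From now on, $\mathbf v^{(q)}$ and $\mathbf x^{(q)}$ denote the core coordinates. Opinions lie in $[0,1]$. Define

$$\Sigma_q=\mathbf 1\cdot\mathbf v^{(q)},\qquad \Sigma=\sum_{q=1}^p\Sigma_q,\qquad I=\sum_{q=1}^p\mathbf x^{(q)}\cdot(\mathbf 1+b\mathbf v^{(q-1)})\le2k_g .$$

Summing (1) over core nodes and phases gives $\theta\Sigma+b\Sigma_p=\theta I/2$. Hence

$$\Sigma\le I/2\le k_g,\qquad \Sigma_p\le\theta k_g/b. \tag{6}$$

Solving the listeners' linear recursion gives $U=\Sigma_p+\sum_q\gamma_{p-q}\Sigma_q$, where

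$$\gamma_j=b^j\sum_{l=1}^P\binom{j+l-1}{j}(1-b)^l .$$

As $P\to\infty$, $\gamma_j$ increases to $(1-b)/b$. Choose a constant P for which $\gamma_j\ge(1-\theta)(1-b)/b$ for all $j<p$. Then

$$U=\tfrac{1-b}{b}\,\Sigma+O(\theta k_g). \tag{7}$$

*The Yes case.* Invest 1 on S in every phase, and let $\sigma_q=\mathbf 1_S\cdot\mathbf v^{(q)}$. Since Q is symmetric and stochastic, $\mathbf 1_S^TQ\mathbf v^{(q)}\ge\sigma_q-\eta s$. Summing (1) over S gives

$$(b+\theta)\sigma_q\ge b(1+\theta/2)\sigma_{q-1}+(\theta/2-\eta)s .$$

Summing over q and using $\sigma_p\le s=k_g/p$, we obtain

$$\Sigma\ge\sum_q\sigma_q\ge\frac{k_g}{2-b}\Big(1-\frac{2\eta}\theta-\frac2{p\theta}\Big)=\frac{k_g}{2-b}-O(\theta k_g).$$

*The No case.* A set of size at most $ps$ splits into at most $3p$ parts of size at most $s/2$. Any two such parts lie in a common set of size s. Therefore

$$\mathbf a^TQ\mathbf h\le9p^2\eta s=9p\eta k_g \tag{8}$$

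for indicator vectors $\mathbf a,\mathbf h$ with sums at most $k_g$. By bilinearity, (8) holds for all vectors in $[0,1]^{n_0}$ with sums at most $k_g$.

Equation (1) gives $\mathbf v^{(q)}\le b\mathbf v^{(q-1)}+\omega Q\mathbf v^{(q)}+\theta\mathbf 1$. Unrolling this inequality,

$$\mathbf v^{(q)}\le\frac{\theta}{1-b}\mathbf 1+Q\mathbf h^{(q)},\qquad \mathbf h^{(q)}=\omega\sum_{t\le q}b^{\,q-t}\mathbf v^{(t)} .$$

The entries of $\mathbf h^{(q)}$ lie in $[0,1]$, and their sum is at most $k_g$ by (6). Applying (8) in each phase gives

$$I\le k_g+\frac{\theta k_g}{1-b}+9p^2\eta k_g=k_g+O(\theta k_g).$$

So $\Sigma\le k_g/2+O(\theta k_g)$ for every plan.

By (7), the ratio between the optima in the two cases is at most $1-b/2+O(\theta)$. ∎

## 7 Stronger Dependency on Bias

When $b>1$, a node on which both camps invest can amplify its bias. Such nodes can act as majority gates, and a tree of these gates multiplies the opponent's advantage.

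**Theorem 5.** *Let $1<b<\kappa$ and $R\ge1$. There are a trust network with bias strength b and neutral initial opinions, a number of phases, and a budget K such that $\underline V(K,K/R)<0$.*

*Proof.* Put $a=b/\kappa<1$ and $\psi(v)=\operatorname{clip}(bv)$. Fix $0<\omega<\min\{b-1,1/4\}$. Then

$$\Psi(v)=\psi(v)-(1+\omega)v$$

is continuous, vanishes at 0, and is negative on $[-3/4,0)$. Choose d with $(2/3)^{d-1}\le1/(3R)$, and put $\delta=2^{-d}/(3R)$.

*Construction.* The network has three kinds of nodes.

- *Gates* form a complete ternary tree with levels $1,\dots,d$, with the root at level d. A gate at level j has $w^0_{ii}=a$ and $\theta_i=h_j$, for a small $h_j>0$ chosen below. It spreads weight $\omega h_j$ evenly over its children and has self-weight $w_{ii}=1-a-(1+\omega)h_j$.
- The children of each level-1 gate are a *pool* of $2K$ leaves, where K is an integer chosen below. A leaf has $\theta_i=1$ and no other weights, so its opinion in a phase is $(x_e-y_e)/2$.
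- *Audience* nodes have weight 1/2 on the root and no other weights. There are more than three times as many of them as of all other nodes.

*The reply.* Let $|\mathbf x|\le K$. Select the root. At each selected gate above level 1, select the two children whose subtrees receive the least investment on their pools. This selects $2^{d-1}$ pools, on which $\mathbf x$ spends at most $(2/3)^{d-1}K$.

The bad camp copies $\mathbf x$ on these pools. It adds a further $2\delta K$ on each of them in phase 1, where each pool has at least K units of spare capacity. It also invests 1 on every gate in every phase. Its total spending is at most

$$\frac K{3R}+\frac K{3R}+3^dp. \tag{9}$$

*Behavior of a gate.* At a gate $y_e=1$, so $\phi_e\le\psi(v^{(q-1)})$. Let $u^{(q)}$ be the mean opinion of its children. By (1), $v^{(q)}\le F(v^{(q-1)},u^{(q)})$, where

$$F(v,u)=\frac{av+h_j\psi(v)+\omega h_ju}{a+(1+\omega)h_j}=v+h'_j\big(\Psi(v)+\omega u\big),\qquad h'_j=\frac{h_j}{a+(1+\omega)h_j}.$$

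The function F is nondecreasing in both arguments. Call a gate *captured* from phase T if its opinion is at most $-3/4$ from that phase on. Since Ψ is negative on $[-3/4,0)$, we have the following fact.

(∗) Suppose that a gate has opinion at most $-\sigma<0$ in some phase, and that $u\le0$ in all later phases. Then it is captured after a number of further phases that is bounded in terms of σ and $h_j$.

*Induction over the levels.* We choose $h_j$ and $T_j$, independently of K and $\mathbf x$, so that every selected gate at level j is captured from phase $T_j$.

At level 1, take any $h_1>0$ that keeps the self-weight nonnegative. A selected gate has $u^{(1)}=-\delta/2$ and $u=0$ afterwards. Thus $v^{(1)}\le-h'_1\omega\delta/2$, and (∗) gives $T_1$.

For level $j+1$, fix $\sigma>0$ with $|\Psi|\le\omega/12$ on $[-\sigma,\sigma]$. An opinion rises by at most $3h'_{j+1}$ per phase. Choose $h_{j+1}$ so small that the self-weight is nonnegative and $3h'_{j+1}T_j\le\sigma$. Then a selected gate has opinion at most σ in phase $T_j$.

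From that phase on, two of its children are captured, so

$$u\le\tfrac13\big(-\tfrac34-\tfrac34+1\big)=-\tfrac16 .$$

While the gate's opinion lies in $[-\sigma,\sigma]$, it therefore falls by at least $h'_{j+1}\omega/12$ per phase. It reaches $-\sigma$ or less in bounded time, and (∗) gives $T_{j+1}$.

Finally, put $p=T_d$ and choose an integer $K\ge3^{d+1}Rp$. The spending (9) is then at most $K/R$. The root ends with opinion at most $-3/4$, so every audience node ends with at most $-3/8$. The audience outweighs all other nodes, and hence $U<0$. ∎

## 8 Conclusion

With bounded investments and neutral initial opinions, we determined the worst-case cost of announcing a multiphase campaign. Over networks with bias strength at most 1, which include all instances of the rule in [1], it is a factor of exactly 2 in budget. This holds for any number of phases and weights of any sign. Above bias strength 1, the cost is unbounded. On trust networks with bias strength at most 1, the same backward recursion gives both camps approximately optimal pure plans.

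These results do not compute exact equilibria. They also do not cover unbounded investments, under which opinions can leave $[-1,1]$. For a fixed $b<1$, we have not shown that $2/(2-b)$ is the smallest sufficient budget ratio. Other natural next steps are a version of Theorem 2 for unfavorable initial opinions, and guarantees for more than two camps.
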